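# On the Memory Needed by RNNs and Block Chain-of-Thought for Tracking Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the `MatMul` task of Hu, Liu and Jin, each observation applies one of $m$ fixed orthogonal matrices to a unit vector in $\mathbb R^n$. Shallow Transformers fail on long sequences, while RNNs and block Chain-of-Thought (CoT), which both pass a state forward, succeed. We ask how many bits this state must have. Suppose it is passed on $R$ times. For almost every choice of $m\ge2$ rotations in dimension $n\ge3$, the answer is $\frac{n-1}{2}\log_2R$ on random inputs and $(n-1)\log_2R$ on worst-case inputs. These values are accurate to $O(\log\log R)$, and to $O(1)$ under a spectral gap. More generally, whenever the matrices generate a semisimple group, we determine the limiting optimal error as a function of the memory. It is a staircase whose steps are given by orbit dimensions. As a corollary, simulating one qubit through $T$ Hadamard and $\pi/8$ gates takes $\log_2T+O(1)$ classical bits. Finally, constant-depth Transformers cannot save memory by using polynomially long blocks, unless $\mathrm{TC}^0=\mathrm{NC}^1$.

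## 1 Introduction

Hu, Liu and Jin (2024) compare Transformers with RNNs on hidden Markov models and several variants. For each task they measure the *fit length*, the longest sequence that a network handles accurately. On their structured belief inference tasks, a Transformer needs about one more layer each time the length doubles. A single-layer RNN avoids this cost. So does their *block CoT*, which returns the predicted state to the Transformer after every $b$ observations.

Both methods replace depth by memory. This is cheap for a fast-mixing HMM, which forgets its past, and for `CyclicHMM-DET`, which has finitely many beliefs. The `MatMul` task has neither property. Its state moves on a sphere, and no later observation corrects a rounding error. On the other hand, only $m$ fixed matrices ever occur, so an encoding tailored to them might do much better than rounding. This raises three questions.

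1. How many bits must be passed forward to reach a given fit length?
2. What is the best accuracy with fewer bits?
3. Can a shallow Transformer save memory by using long blocks?

We answer them as follows, for sequences of length $T=Rb$.

1. In dimension $n\ge3$, rounding is essentially optimal. A generic instance needs $\frac{n-1}2\log_2R$ bits on random inputs, and twice as many on worst-case inputs. In the dimension $n=5$ used by Hu et al., each doubling of the fit length thus costs two bits. In the plane rounding is not optimal, and the answer depends on $m$.

2. With $\beta\log_2R$ bits, the optimal error converges to the distance from the initial vector to the set of vectors whose orbit has dimension
   - less than $2\beta$, on random inputs;
   - less than $\beta$, on worst-case inputs.

   This holds for every semisimple instance, provided $2\beta$ (respectively $\beta$) is not an integer. An optimal strategy is to replace the initial vector by the nearest sufficiently symmetric one and track that vector instead.

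3. With blocks of length $T^{\delta}$, a constant-depth Transformer has no inverse-polynomial advantage over predicting zero, even on random inputs, unless $\mathrm{TC}^0=\mathrm{NC}^1$.

The first two answers are unconditional and allow arbitrary update rules.

### 1.1 Related work

Much of the theory of state tracking concerns depth and takes $O(\log T)$ precision as given (Liu et al., 2022; Merrill and Sabharwal, 2023; Hu et al., 2024). Merrill et al. (2026) relate the precision of RNNs to complexity classes. Error accumulation in particular recurrent architectures is studied by Chung et al. (2026) and, for rotations, in *Lost in Rotation* (2026). To our knowledge, the optimal memory for a fixed dense set of rotations has not been determined before.

The closest lower bounds concern counting and quantum simulation. Braverman et al. (2020) show that computing the majority of a random stream needs logarithmic memory, and Wang (2025) gives tight bounds for deterministic approximate counters. Both problems are commutative. Galvão and Hardy (2003) show that replacing one qubit can require unboundedly many classical bits. Montina (2008) shows that an exact Markovian model of a $d$-level system needs $2d-2$ real variables. Corollary 4.3 is a tight finite-memory counterpart for a fixed gate set and bounded error.

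We borrow several tools. The use of mean width to control the Steiner point comes from nested convex body chasing (Bubeck et al., 2020). Lemma B.1 adapts the expander walk estimate of Ajtai et al. (1987) and uses the equidistribution results of Varjú (2013) and Borda (2021). Stochastic rounding is standard. Theorem 4.5 adapts the randomization of Kilian (1988); worst-case hardness of rotations was already known (see Ablayev et al., 2002).

## 2 Preliminaries

### 2.1 Sequential Models

A `MatMul` instance consists of matrices $A_1,\dots,A_m\in O(n)$ and a unit vector $x_0$. Observations $o_t\in[m]$ drive the state by
$$x_t=A_{o_t}x_{t-1}.$$
A *random input* has independent uniform observations. For a word $w$, we write $A_w$ for the product of its matrices, with the latest on the left.

The instance is fixed, and the positive constants $c,C$ may depend on it. They never depend on the block length.

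### 2.2 Neural Network Models

Split $T=Rb$ observations into blocks $w_1,\dots,w_R$ of length $b$, and put $U_j=A_{w_j}$. An *$N$-state tracker* starts from a fixed $q_0$ and computes
$$q_j=\varphi_j(q_{j-1},w_j)\in[N],\qquad \hat x=\psi(q_R)\in\mathbb R^n.$$
The maps $\varphi_j$ and $\psi$ are arbitrary. The tracker uses $B=\log_2N$ bits.

**RNN.** Any recurrent network whose hidden state occupies $B$ bits is a tracker with $b=1$.

**Block CoT.** A Transformer that reads the current block and $B$ bits retained from earlier blocks is a tracker. Any earlier tokens it keeps count toward $B$. Theorem 4.5 also covers Transformers that keep the whole context.

We consider two optimal errors, with infima over $N$-state trackers:
$$\mathcal E_{\rm avg}=\inf\big(\mathbb E\|\hat x-x_T\|^2\big)^{1/2},\qquad \mathcal E_{\max}=\inf\max_{o_1,\dots,o_T}\|\hat x-x_T\|.$$
The expectation is over a random input. Predicting zero gives error $1$. Random coins cannot improve $\mathcal E_{\rm avg}$, since they can be fixed.

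## 3 Model

Let $K$ be the closure of the group generated by the $A_o$, and let $K^\circ$ be its identity component. We distinguish four classes of instances.

**Full instances.** Here $n\ge3$ and $K\supseteq SO(n)$. This holds almost surely for $m\ge2$ Haar-random rotations (Auerbach, 1934). It also holds for Haar-random orthogonal matrices in odd dimension, as one sees by passing to $\det(A_o)A_o$.

**Semisimple instances.** Here $K^\circ$ is semisimple. This class contains all full instances.

**Gapped instances.** Here $K$ is connected and semisimple, and the operator $Pf(g)=\frac1m\sum_of(A_og)$ has spectral radius less than $1$ on the mean-zero functions in $L^2(K)$. Benoist and de Saxcé (2016), extending Bourgain and Gamburd (2012), prove this whenever $K$ is connected and simple and the matrices $\mathrm{Ad}(A_o)$ have algebraic entries in some basis. We put
$$\Lambda(N)=1\ \text{ for gapped instances},\qquad \Lambda(N)=\log^8N\ \text{ otherwise}.$$

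**Planar instances.** Here $n=2$ and $A_o$ is the rotation by $2\pi\theta_o$.

## 4 The Memory of RNN and Block CoT

### 4.1 Full Instances

We begin with the relation between memory and fit length.

**Theorem 4.1.** *For a full instance, let $N$ be sufficiently large, $b\ge1$, and $R\ge\log^4N$. With $\rho=N^{-1/(n-1)}/\Lambda(N)$,*
$$1-e^{-cR\rho^2}\le\mathcal E_{\rm avg}^2\le CRN^{-2/(n-1)},$$
$$1-\frac1{1+cR^2\rho^2}\le\mathcal E_{\max}^2\le CR^2N^{-2/(n-1)}.$$
*Hence, for any fixed error $\epsilon\in(0,1)$, the least number of bits is $\frac{n-1}2\log_2R$ on random inputs and $(n-1)\log_2R$ in the worst case, up to an additive $O(\log\log R)$. For gapped instances the additive term is $O(1)$.*

*Proof Sketch.* We assign a point of $\mathbb R^n$ to each memory state, so that every update acts as a rotation followed by a jump. On random inputs the point is the conditional mean, and the loss is at least the expected sum of the squared jumps. In the worst case it is the Steiner point of the vectors consistent with the memory, and the error is at least $1/n$ times the sum of the jumps. So no encoding can make its errors cancel. We then show that a sequence confined to $N$ points per step must jump by order $\rho$ on average. The full proof is in Appendix C.1.

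For a gapped full instance, the fit length on random inputs is therefore $\Theta(b\cdot4^{B/(n-1)})$.

### 4.2 Semisimple Instances

For other groups, a small memory can still retain part of the state. Define
$$V_D=\{v\in\mathbb R^n:\dim Kv\le D\},\qquad \Delta_D=\operatorname{dist}(x_0,V_D).$$

**Theorem 4.2.** *Fix a semisimple instance, and let $(\mathcal E,p)$ be $(\mathcal E_{\rm avg},2)$ or $(\mathcal E_{\max},1)$. Consider any sequence of parameters $(R,b,N)$ with $R\to\infty$, and an integer $D$.*

*(a) If $D\ge0$ and $N/R^{D/p}\to\infty$, then $\limsup\mathcal E\le\Delta_D$.*

*(b) If $D\ge1$ and $N\Lambda(R)^D/R^{D/p}\to0$, then $\liminf\mathcal E\ge\Delta_{D-1}$.*

*In particular, if $N=R^{\beta+o(1)}$ with $\beta>0$ and $p\beta\notin\mathbb Z$, then*
$$\mathcal E\longrightarrow\Delta_{\lfloor p\beta\rfloor}.$$

*Proof Sketch.* For (a), we track the point of $V_D$ nearest to $x_0$. For (b), the jumps have a bounded total budget, which a tracker exhausts if its points stay away from $V_{D-1}$. Once they come close to $V_{D-1}$, the error is nearly $\Delta_{D-1}$, and it cannot decrease afterwards. The full proof is in Appendix C.2.

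**Remark (Tracking the whole product).** Let $K=SO(5)$ act on $5\times5$ matrices by left multiplication, with $x_0=I/\sqrt5$ and the Frobenius norm. Matrices of rank $1,2,3$ have orbits of dimension $4,7,9$, and those of higher rank have orbits of dimension $10$. The squared distance from $x_0$ to the matrices of rank at most $r$ is $1-r/5$. The limits are therefore:

| $\beta$ | $(0,2)$ | $(2,3.5)$ | $(3.5,4.5)$ | $(4.5,5)$ | $(5,\infty)$ |
|---|---|---|---|---|---|
| $\lim\mathcal E_{\rm avg}^2$ | $1$ | $4/5$ | $3/5$ | $2/5$ | $0$ |

Quantum gates acting on density matrices also form a `MatMul` instance. A *classical simulator* is a randomized tracker that reads $T$ gates one at a time and is then given a two-outcome measurement. For every gate sequence and measurement, its outcome probabilities must be within $\epsilon$ of the quantum ones.

**Corollary 4.3.** *Fix $d\ge2$, a pure initial state, $0<\epsilon\le1/(4d)$, and finitely many gates generating a dense subgroup of $PU(d)$. The least number of states of a classical simulator is $T^{d-1+o(1)}$. It is $\Theta(T^{d-1})$ if the gates have algebraic entries.*

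The proof is in Appendix C.3.

### 4.3 Planar Instances

The semisimplicity assumption cannot be dropped. On a circle, rounding gives the exponents $1/2$ and $1$, and both can be improved.

**Theorem 4.4.** *Let $m\ge2$, $b=1$ and $\epsilon\in(0,1)$. For almost every planar instance, the least number of states achieving error $\epsilon$ is $T^{\frac{m-1}{2m}+o(1)}$ on random inputs and $T^{\frac{m-1}{m}+o(1)}$ in the worst case.*

The proof is in Appendix C.4.

### 4.4 The Block Length

By Theorem 4.1, blocks of length $b$ save about $\frac{n-1}2\log_2b$ bits. Saving a constant fraction of the memory thus requires $b\ge T^\delta$. We show that constant-depth Transformers cannot use such blocks, under the usual assumption that the non-uniform classes $\mathrm{TC}^0$ and $\mathrm{NC}^1$ differ.

**Theorem 4.5.** *Fix a full instance in which $K=SO(n)$ or $n$ is odd, and constants $a,\delta>0$. Suppose that for every large $T$ there are $b\in[T^\delta,T]$ and an $O(\log T)$-bit prediction $\hat x$ with*
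$$\mathbb E\|\hat x-x_T\|^2\le1-T^{-a}.$$
*Suppose also that, whenever the first $T-b$ observations are fixed, $\hat x$ is computed by a threshold circuit of constant depth and size $\mathrm{poly}(T)$. Then $\mathrm{TC}^0=\mathrm{NC}^1$.*

The circuit hypothesis holds for block CoT with a log-precision Transformer of constant depth and polynomial width. Fixing the earlier blocks fixes everything that was fed back, and the remaining forward pass is such a circuit (Liu et al., 2022; Merrill and Sabharwal, 2023). The case $b=T$ is a Transformer without CoT.

*Proof Sketch.* We disguise any product of icosahedral rotations as a uniformly random block. Undoing the disguise turns the prediction into a random matrix whose mean is a known positive multiple of the product. Averaging then recovers the product. The full proof is in Appendix C.5.

## 5 Conclusion and Discussion

For semisimple `MatMul` instances, each doubling of the sequence length costs half a bit per orbit dimension on random inputs, and one bit in the worst case. A smaller memory can do no better than track a vector with a smaller orbit.

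These results describe what a finite memory can represent, and make no claim about what training finds. Two questions remain. The $O(\log\log R)$ term for Haar-random rotations would disappear under the spectral gap conjecture, and we do not know how to remove it otherwise. We have also not determined the staircase for groups that have both semisimple and toral factors.

## A Additional Background

### A.1 Orbits

The dimension of $Kv$ is the rank of the map $\xi\mapsto\xi v$ on the Lie algebra of $K$. Hence $V_D$ is closed and $K$-invariant.

An orbit $X$ of dimension $D\ge1$ is a compact smooth submanifold, and it has the following standard properties.

- Its invariant probability measure $\sigma$ gives a ball of radius $r$ centered in $X$ mass at most $Cr^D$, and mass at least $cr^D$ if $r\le1$. In particular, $X$ has $r$-nets of size $O(r^{-D})$.
- For $z,z'\in X$, the component of $z'-z$ normal to $X$ at $z$ has norm $O(\|z'-z\|^2)$.
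- For some $r_X>0$, the nearest-point projection onto $X$ is well defined and $2$-Lipschitz on the $r_X$-neighborhood of $X$ (Federer, 1959, Theorem 4.8). By uniqueness, it commutes with $K$.

### A.2 Equidistribution

**Lemma A.1** (Borda, 2021, Corollary 2). *Let $\nu$ be a probability measure whose support generates a dense subgroup of a compact connected semisimple matrix group. A product $G$ of $\ell$ independent samples from $\nu$ can be coupled with a Haar-random $H$ so that $\mathbb E\|G-H\|\le Ce^{-c\ell^{1/3}}$.*

Borda assumes that the convolution powers of $\nu$ converge weakly to Haar measure. Given density, this can fail only if the support lies in a coset of a proper closed normal subgroup. The quotient would then be nontrivial and abelian, which semisimplicity excludes.

### A.3 Convex Sets

Let $\mathcal C$ be the family of nonempty compact convex subsets of the unit ball, and let $h_S(u)=\max_{z\in S}\langle z,u\rangle$. Integrating against the uniform probability measure on the unit sphere, put
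$$\omega(S)=\int h_S,\qquad d_1(S,S')=\int|h_S-h_{S'}|.$$
Both quantities are invariant under $O(n)$. We use the following standard facts (see Schneider, 2014).

- The space $(\mathcal C,d_1)$ is compact and has the Hausdorff topology.
- The center of the smallest ball containing $S$ depends continuously on $S$.
- The Steiner point $n\int h_S(u)\,u\,du$ belongs to $S$. By its formula, it is $n$-Lipschitz for $d_1$ and commutes with $O(n)$.

## B Technical Lemmas

The *cost* of a sequence $z_0,\dots,z_k$ is $\sum_{j=1}^k\|z_j-U_jz_{j-1}\|$. Since the $U_j$ are isometries, the cost is at least $\|z_k-U_k\cdots U_1z_0\|$.

### B.1 Small Sets Force Large Jumps

**Lemma B.1.** *Fix a semisimple instance and a compact set $Y\subset\mathbb R^n$ whose points all have orbit dimension at least $D\ge1$. There is $c_Y>0$ such that the following holds for all large $N$ and all $b$. Put*
$$k=\lceil\log^4N\rceil,\qquad \rho_Y=c_YN^{-1/D}/\Lambda(N).$$
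*Fix $z_0\in Y$ and sets $Z_1,\dots,Z_k\subset\mathbb R^n$ of at most $N$ points each. With probability at least $1/2$ over $k$ random blocks, every sequence with $z_j\in Z_j$ has cost at least $k\rho_Y$.*

*Proof.* **Reduction to one orbit.** Cover $Y$ by finitely many open $(r_X/2)$-neighborhoods of orbits $X$ that meet $Y$. Along a sequence, the distance to $X$ changes by at most the cost. Since $k\rho_Y\to0$, a sequence of cost less than $k\rho_Y$ stays within $r_X$ of the orbit $X$ assigned to $z_0$. Projecting it onto $X$ at most doubles its cost, and the projected sets have at most $N$ points.

After adjusting $c_Y$, it therefore suffices to treat $z_0\in X$ and $Z_j\subset X$. We may assume $\dim X=D$, because a larger dimension gives a stronger bound.

**The general case.** Put $r=k\rho_Y$, so that $r\le4c_YN^{-1/D}/k$. We show that $U_k\cdots U_1z_0$ is within $r$ of $Z_k$ with probability at most $1/2$.

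Let $\iota=[K:K^\circ]$ and $\ell=\lfloor k/(4\iota)\rfloor$. Extend the observations to an infinite random sequence, and let $\tau$ be the $\ell$-th positive time at which their running product lies in $K^\circ$. The walk on $K/K^\circ$ is irreducible with uniform stationary law, so its mean return time is $\iota$. Thus $\Pr(\tau>k)\le1/4$.

The product $G$ at time $\tau$ is a product of $\ell$ independent first-return products. The possible first-return products generate a dense subgroup of $K^\circ$. Indeed, the $A_w$ are dense in $K$, since a closed subsemigroup of a compact group is a group, and $K^\circ$ is open in $K$.

Lemma A.1 now couples $G$ with a Haar element $H$ of $K^\circ$ so that $\mathbb E\|G-H\|\le Ce^{-c\log^{4/3}N}$. The law of $Hz_0$ is at most $\iota\sigma$. Hence, for every $Z\subset X$ with at most $N$ points,
$$\Pr\big(\operatorname{dist}(Gz_0,Z)<r\big)\le CN(2r)^D+Cr^{-1}e^{-c\log^{4/3}N}\le\frac1{4k},\tag{1}$$
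provided $c_Y$ is small and $N$ is large.

For $t\le k$, let $W_t$ be the product of observations $t+1,\dots,kb$. It is independent of the first $t$ observations, and on $\{\tau=t\}$ we have $U_k\cdots U_1=W_tG$. Condition on $W_t$ and apply (1) to $W_t^{-1}Z_k$. This gives
$$\Pr\big(\tau=t,\ \operatorname{dist}(U_k\cdots U_1z_0,Z_k)<r\big)\le\frac1{4k}.$$
Summing over $t\le k$ and adding $\Pr(\tau>k)$ proves the claim.

**The gapped case.** Let $\lambda>0$ be a small constant, chosen below. The space $L^2(X)$ embeds equivariantly in $L^2(K)$. So there is a constant $\ell$ such that, for every $b$, the operator $P^{\ell b}$ has norm at most $\lambda$ on mean-zero functions on $X$.

Group the blocks $\ell$ at a time, obtaining independent products $W_1,\dots,W_J$ with $J=\lfloor k/\ell\rfloor$. The cost is at least
$$\sum_{i=1}^J\|z_{i\ell}-W_iz_{(i-1)\ell}\|.\tag{2}$$
Put $Z_0=\{z_0\}$. Choose $r=c'N^{-1/D}$, with $c'$ small enough that the $r$-neighborhood $E_i\subset X$ of $Z_{i\ell}$ has measure at most $\lambda$.

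Let $\kappa(u,u')=e^{-\|u-u'\|/r}$. By homogeneity, $\bar\kappa=\int\kappa(u,u')\,d\sigma(u')$ does not depend on $u\in X$. Summing over shells of width $r$ gives $\bar\kappa\le C_1r^D$, where $C_1$ depends only on $X$.

The operator $Q$ with kernel $\kappa/\bar\kappa$ is a symmetric Markov operator. Therefore $P^{\ell b}Q$ is the projection onto constants plus an operator of norm at most $\lambda$. It follows that
$$\|\mathbf 1_{E_{i-1}}P^{\ell b}Q\,\mathbf 1_{E_i}\|\le\sqrt{\sigma(E_{i-1})\sigma(E_i)}+\lambda\le2\lambda,$$
where the indicators act by multiplication. Define
$$\Phi=\int_{E_0\times\dots\times E_J}\prod_{i=1}^J\kappa(W_iu_{i-1},u_i)\,d\sigma(u_0)\cdots d\sigma(u_J).$$
Independence of the $W_i$ and the operator bound give $\mathbb E\Phi\le(2\lambda C_1r^D)^J$.

Suppose some sequence makes (2) at most $Jr$. When each $u_i$ is within $r$ of $z_{i\ell}$, the integrand is at least $e^{-3J}$. Thus $\Phi\ge(c_1r^D)^{J+1}e^{-3J}$, where $c_1$ depends only on $X$. By Markov's inequality, such a sequence exists with probability at most
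$$(c_1r^D)^{-1}\left(2e^3\lambda C_1/c_1\right)^J.$$
Choose $\lambda$ so that the base of the power is at most $1/2$. The probability is then $O(N2^{-J})$, which is at most $1/2$ for large $N$. Since $Jr\ge kr/(2\ell)$, the lemma follows. ∎

### B.2 From Trackers to Sequences of Points

Write $y_j=x_{jb}$ for the true state after $j$ blocks.

**Lemma B.2.** *For a tracker on random input, let $f_j=\mathbb E[y_j\mid q_j]$ and $\mu_j=\mathbb E\|f_j\|^2$. For $i<j$,*
$$\mu_i-\mu_j=\mathbb E\|f_j-U_j\cdots U_{i+1}f_i\|^2.\tag{3}$$
*Moreover, $\mathbb E\|\hat x-x_T\|^2\ge1-\mu_j=\mathbb E\|y_j-f_j\|^2$ for every $j$.*

*Proof.* Blocks $i+1,\dots,j$ are independent of $(y_i,q_i)$. Given these blocks and $q_i$, the conditional mean of $y_j$ is therefore $U_j\cdots U_{i+1}f_i$. The same data determine $q_j$, so
$$f_j=\mathbb E[U_j\cdots U_{i+1}f_i\mid q_j].$$
Conditional expectation is an orthogonal projection and the $U$'s preserve norms, which gives (3). For the same reason, $\mathbb E\|y_j-f_j\|^2=1-\mu_j$. Finally, $f_R$ is the best prediction from $q_R$, and $\mu_R\le\mu_j$ by (3). ∎

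Summing (3) over single steps and applying Cauchy–Schwarz yields
$$\mu_i-\mu_{i+k}\ge\frac1k\,\mathbb E\big[\operatorname{cost}(f_i,\dots,f_{i+k})^2\big].\tag{4}$$

**Lemma B.3.** *Consider a tracker with worst-case error $\epsilon$. Let $S_j$ be the convex hull of the values of $y_j$ over all $j$-block prefixes that lead to the memory state $q_j$. The following hold on every input.*

*(i) Each $S_j$ lies in a ball of radius $\epsilon$. If $\epsilon<1$, all points of $S_j$ have norm at least $\sqrt{1-\epsilon^2}$.*

*(ii) If $s:\mathcal C\to\mathbb R^n$ is $L$-Lipschitz for $d_1$ and commutes with $K$, then $s(S_0),\dots,s(S_R)$ has cost at most $L\epsilon$.*

*Proof.* Appending $w_j$ to any prefix leading to $q_{j-1}$ gives a prefix leading to $q_j$. Hence $U_jS_{j-1}\subset S_j$. The set $S_R$ lies in the ball of radius $\epsilon$ about $\hat x$, and it contains an isometric copy of every $S_j$.

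If a unit vector $y$ is within $\epsilon<1$ of a center $z$, then $z\ne0$ and
$$\langle y,z\rangle\ge\tfrac12\big(1-\epsilon^2+\|z\|^2\big)\ge\|z\|\sqrt{1-\epsilon^2}.$$
This inequality passes to convex combinations of such $y$, which proves (i).

The inclusion $U_jS_{j-1}\subset S_j$ orders the two support functions, so
$$d_1(S_j,U_jS_{j-1})=\omega(S_j)-\omega(S_{j-1}).$$
These terms sum to $\omega(S_R)-\omega(\{x_0\})=\omega(S_R)\le\epsilon$. Since $U_js(S_{j-1})=s(U_jS_{j-1})$, part (ii) follows. ∎

For each $j$, both $f_j$ and $s(S_j)$ are functions of $q_j$. They thus range over fixed sets of at most $N$ points, as Lemma B.1 requires.

### B.3 Rounding on an Orbit

**Lemma B.4.** *Let $X=Kv$ have dimension $D\ge1$. For large $N$, an $N$-state tracker can follow $U_R\cdots U_1v$ with worst-case error $O(RN^{-1/D})$. A randomized one achieves root mean square error $O(\sqrt R\,N^{-1/D})$ on every input.*

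*Proof.* Take an $r$-net of $X$ that contains $v$ and has at most $N$ points, with $r=CN^{-1/D}$. Start from $z_0=v$. Rounding $U_jz_{j-1}$ to the nearest net point $z_j$ gives error at most $Rr$.

For randomized rounding, fix $y\in X$ and a unit tangent vector $u$ at $y$. Move a distance $3r$ along the geodesic in direction $u$, and take a net point $z$ within $r$ of the endpoint. Then $\|z-y\|\le4r$ and $\langle z-y,u\rangle\ge2r-O(r^2)>0$.

Since $u$ was arbitrary, the separation theorem shows that $0$ is a convex combination of the tangential components of $z-y$, over net points $z$ within $4r$ of $y$. Round $y$ using these weights. The normal components are $O(r^2)$, so the bias is $O(r^2)$.

For a fixed input, the final error has the same norm as
$$\sum_{j=1}^R(U_j\cdots U_1)^{-1}(z_j-U_jz_{j-1}).$$
This is a martingale with second moment at most $16Rr^2$, plus a drift of norm $O(Rr^2)$. The bound follows when $r\sqrt R\le1$. Otherwise it follows from the boundedness of $X$. ∎

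## C Proof of Main Theoretical Results

### C.1 Proof of Theorem 4.1

The upper bounds follow from Lemma B.4 with $D=n-1$, after fixing the coins.

For the lower bounds, apply Lemma B.1 with $Y$ the unit sphere, so that $\rho_Y=c_Y\rho$. Rescaling shows that, from any starting point $z$, the cost over $k$ blocks is at least $k\rho_Y\|z\|$ with probability at least $1/2$. The input contains $\lfloor R/k\rfloor\ge R/(2k)$ consecutive windows of $k$ blocks.

**Random inputs.** Condition on $q_i$ at the start of a window. Then (4) gives $\mu_i-\mu_{i+k}\ge\frac12k\rho_Y^2\mu_i$. Iterating over the windows gives $\mu_R\le e^{-R\rho_Y^2/4}$, and Lemma B.2 gives the bound.

**Worst-case inputs.** Suppose the error is $\epsilon<1$, and use the Steiner point in Lemma B.3. Its norm is always at least $\sqrt{1-\epsilon^2}$. We can therefore choose the windows one after another so that each costs at least $k\rho_Y\sqrt{1-\epsilon^2}$. Thus
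$$\tfrac12R\rho_Y\sqrt{1-\epsilon^2}\le n\epsilon,$$
which rearranges to the stated bound.

The bit counts follow by solving for $N$, since both optimal errors are nonincreasing in $N$. ∎

### C.2 Proof of Theorem 4.2

**Part (a).** Choose $v\in V_D$ with $\|v-x_0\|=\Delta_D$. If $Kv$ is finite, track it exactly. Otherwise Lemma B.4 tracks it with error $O(R^{1/p}N^{-1/D})=o(1)$. The images of $v$ and $x_0$ stay at distance $\Delta_D$, so the triangle inequality proves (a).

**Part (b).** Write $\Delta=\Delta_{D-1}$, which we may assume is positive. Fix $0<\gamma<\Delta/2$ and apply Lemma B.1 to
$$Y=\{z:\|z\|\le2,\ \operatorname{dist}(z,V_{D-1})\ge\gamma\}.$$
By increasing $N$ if necessary, we may assume $N\to\infty$ while keeping the hypothesis. Then $k\le R$ eventually, and $R^{1/p}\rho_Y\to\infty$. By invariance, every true state $y_j$ is at distance exactly $\Delta$ from $V_{D-1}$.

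*Random inputs.* Since $\mu_j$ decreases within $[0,1]$, some window has $\mu_i-\mu_{i+k}\le2k/R$. By (4) and Lemma B.1,
$$\mu_i-\mu_{i+k}\ge\tfrac12k\rho_Y^2\Pr(f_i\in Y).$$
Hence $\Pr(f_i\in Y)\le4/(R\rho_Y^2)\to0$. We have $\|f_i\|\le1$, so $f_i\notin Y$ implies $\|y_i-f_i\|\ge\Delta-\gamma$. Lemma B.2 now gives $\mathcal E_{\rm avg}^2\ge(1-o(1))(\Delta-\gamma)^2$.

*Worst-case inputs.* A continuous function on a compact metric space is a uniform limit of Lipschitz functions. So there is an $L$-Lipschitz map $s_0:\mathcal C\to\mathbb R^n$ that is always within $\gamma$ of the center of the smallest enclosing ball, where $L$ depends only on $n$ and $\gamma$. The average
$$s(S)=\int_Kg^{-1}s_0(gS)\,dg$$
has the same two properties and commutes with $K$.

Suppose a tracker has error at most $\Delta-2\gamma$. Since $y_j\in S_j$, Lemma B.3(i) gives $\|s(S_j)-y_j\|\le\Delta-\gamma$. As $\Delta\le1$, this places $s(S_j)$ in $Y$ at all times. By Lemma B.1, we can choose each window to cost at least $k\rho_Y$. Lemma B.3(ii) then gives $R\rho_Y/2\le L$, which is false for large $R$.

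Letting $\gamma\to0$ proves (b) in both cases. The last assertion follows from (a) with $D=\lfloor p\beta\rfloor$ and (b) with $D=\lfloor p\beta\rfloor+1$. ∎

### C.3 Proof of Corollary 4.3

The gates act orthogonally, by conjugation, on the traceless Hermitian matrices. This space has dimension $n=d^2-1$, and $K\cong PU(d)$ is connected and simple. The traceless part of the quantum state is $\sqrt{1-1/d}\;x_t$, where $x_t$ is a unit vector.

A nonzero matrix in this space with eigenvalue multiplicities $d_1,d_2,\dots$ has orbit dimension $d^2-\sum d_i^2\ge2d-2$, with equality for $x_0$. Hence $\Delta_{2d-3}=1$.

For the upper bound, apply Lemma B.4 with $D=2d-2$ and $N=CT^{d-1}$, and answer according to the stored pure state.

For the lower bound, take an orthonormal basis $H_1,\dots,H_n$ of the space. Let $F_i\in[-1,1]$ be the simulator's expected $\pm1$ answer to the measurement $(I\pm H_i)/2$, given its final state. For each gate sequence, $\mathbb EF$ is within $2\epsilon\sqrt n\le1/2$ of $\sqrt{1-1/d}\;x_T$. Thus $\mathbb E\langle F,x_T\rangle\ge1/\sqrt2-1/2>1/5$. Since $\|F\|^2\le n$,
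$$\mathbb E\|F/(5n)-x_T\|^2\le1-\frac1{25n}.$$
Theorem 4.2(b) with $D=2d-2$ now forces $N=\Omega(T^{d-1}/\Lambda(T)^{2d-2})$. Algebraic gates give a gapped instance, for which $\Lambda=1$. ∎

### C.4 Proof of Theorem 4.4

Put $d=m-1$ and $\alpha_i=\theta_i-\theta_m$ for $i\le d$. Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer. By the Borel–Cantelli lemma, for almost every $\alpha$ and each $\gamma>0$ there is $c>0$ with
$$\max_i\|q\alpha_i\|_{\mathbb Z}\ge cq^{-1/d-\gamma},\qquad \|\langle u,\alpha\rangle\|_{\mathbb Z}\ge c\|u\|_\infty^{-d-\gamma}\tag{5}$$
for all integers $q\ge1$ and all nonzero $u\in\mathbb Z^d$.

**Upper bounds.** Dirichlet's theorem gives $q\le N$ and integers $p_i$ with $|q\alpha_i-p_i|\le N^{-1/d}$. By (5), $q\ge N^{1-o(1)}$. So $e_i=\alpha_i-p_i/q$ satisfies $|e_i|\le N^{-1-1/d+o(1)}$. Set $p_m=e_m=0$, and let $\bar e$ be the mean of $e_1,\dots,e_m$.

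The tracker stores $s=\sum_tp_{o_t}\bmod q$ and outputs $x_0$ rotated by $2\pi(T\theta_m+s/q+T\bar e)$. Its error is at most $2\pi|\sum_t(e_{o_t}-\bar e)|$. This is at most $TN^{-1-1/d+o(1)}$ on every input, and at most $\sqrt T\,N^{-1-1/d+o(1)}$ in root mean square.

**Lower bounds.** A word of a given length acts through the counts of its first $d$ letters. Fix a box of side $O(N^{1/d})$ in $\mathbb Z^d$. By (5), distinct count vectors in the box send any $z$ to points at least $2\rho\|z\|$ apart, where $\rho=N^{-1-o(1)}$. Given a set of $N$ points, at most $N$ of these count vectors therefore send $z$ to distance less than $\rho\|z\|$ from the set.

In the worst case, words of some length $k=O(N^{1/d})$ realize more than $N$ count vectors. With the Steiner point in Lemma B.3, each window of length $k$ can thus be chosen to cost at least $\rho\sqrt{1-\epsilon^2}$. Hence $\lfloor T/k\rfloor\rho=O(1)$, and $T\le N^{1+1/d+o(1)}$.

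For a random word of length $k$, each count vector has probability $O(k^{-d/2})$ by Stirling's formula. By Chebyshev's inequality, a box of side $O(\sqrt k)$ has probability at least $3/4$. Choose $k=O(N^{2/d})$ so that any $N$ count vectors have total probability at most $1/4$. Then, with probability at least $1/2$, the image of $z$ is at least $\rho\|z\|$ from the given set. Equation (3) gives $\mu_{i+k}\le(1-\rho^2/2)\mu_i$. Since $\mu_T\ge1-\epsilon^2$, we get $\lfloor T/k\rfloor\rho^2=O(1)$, and $T\le N^{2+2/d+o(1)}$.

As $1+1/d=m/(m-1)$, the upper and lower bounds match. ∎

### C.5 Proof of Theorem 4.5

If $n$ is odd, replace $A_o$ by $\det(A_o)A_o$. This changes $x_T$ by a sign that is a parity of the input, and parity is in $\mathrm{TC}^0$. We may therefore assume $K=SO(n)$.

**A correlated predictor.** Let $F$ be the projection of $\hat x$ onto the unit ball. Projection does not increase the error, so $\mathbb E\langle F,x_T\rangle\ge T^{-a}/2$. Put $M=\lfloor T^{\delta/2}\rfloor$. By averaging, we can fix all but the last $M^2\le b$ observations so that, for some unit vector $v$,
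$$\mathbb E_w\langle F(w),A_wv\rangle\ge T^{-a}/2.$$
Here $w$ consists of $M$ independent uniform words of length $M$.

By Lemma A.1, such a word can be coupled with a Haar rotation $u$ so that its product is within $Ce^{-cM^{1/3}}$ of $u$ in expectation. Let $\pi(\cdot\mid u)$ be the conditional law of the word. For $M$ independent copies of the coupling, put $U=u_M\cdots u_1$. For large $T$,
$$\eta:=\mathbb E\langle F(w),Uv\rangle\ge T^{-a}/2-CMe^{-cM^{1/3}}\ge T^{-a}/4.$$

**The reduction.** Let $\Gamma\subset SO(3)\subset SO(n)$ be the icosahedral rotation group, which is nonsolvable of order $60$. Computing $g=g_M\cdots g_1$ from $g_1,\dots,g_M\in\Gamma$ is $\mathrm{NC}^1$-complete (Barrington, 1989).

Draw a seed as follows, without looking at the $g_i$. Take independent Haar rotations $h_0,\dots,h_M$. Then, for each $i$ and each $\gamma\in\Gamma$, independently draw a word $w_{i,\gamma}$ from $\pi(\cdot\mid h_i\gamma h_{i-1}^{-1})$.

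On input $(g_i)$, let $w$ be the concatenation of the words $w_{i,g_i}$, and put $u_i=h_ig_ih_{i-1}^{-1}$. The rotations $h_0,u_1,\dots,u_M$ are independent and Haar-distributed. So the pairs $(u_i,w_{i,g_i})$ are independent copies of the coupling, and they are independent of $h_0$. Since $U=h_Mgh_0^{-1}$,
$$Z:=h_M^{-1}F(w)v^\top h_0=g\,h_0^{-1}\big(U^{-1}F(w)v^\top\big)h_0.$$
For $n\ge3$, only scalar matrices commute with $SO(n)$. Hence $\mathbb E[h_0^{-1}Wh_0]=\frac1n\operatorname{tr}(W)I$ for every fixed matrix $W$, and
$$\mathbb EZ=\frac\eta n\,g.$$

**The circuit.** The entries of $Z$ lie in $[-1,1]$, and distinct elements of $\Gamma$ are a constant distance apart. By Hoeffding's inequality and a union bound over the $60^M$ inputs, there is a list of $O(MT^{2a})$ seeds for which $n/\eta$ times the average of $Z$ is within a quarter of that distance of $g$, on every input.

Hardwire these seeds. Each piece of $w$ is then a table lookup on one $g_i$. Each $Z$, to $O(\log T)$ bits, is a table lookup on the $O(\log T)$ output bits of the assumed circuit. Summation and comparison are in $\mathrm{TC}^0$. We obtain threshold circuits of constant depth and size $\mathrm{poly}(T)=\mathrm{poly}(M)$ that compute $g$, and so $\mathrm{TC}^0=\mathrm{NC}^1$. ∎
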